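# Growth Rate of the Utility per Unit Leakage for Independent Finite-Alphabet Records

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent observes $X$ and releases $U$, gaining utility $I(Y;U)$ and leaking $I(S;U)$ about latent variables $Y$ and $S$. Sreekumar and Gündüz characterized the largest utility per unit leakage, $\Lambda$, for one record. We ask how it grows when $n$ independent records are released jointly, and answer this for finite alphabets and $\Lambda<\infty$. For identically distributed records, it does not change if $\Lambda\le1$, and otherwise equals $\Gamma^ne^{O(\sqrt n)}$. The base $\Gamma$ has a single-letter formula: it is the larger of a generalized eigenvalue and a gain in Rényi divergence of order between one and two. Both terms are needed, and one released bit attains the growth rate. For the privacy funnel, where $Y=X$, we show that the known spectral bound is tight up to a factor that depends only on the smallest symbol probability of a single record.**

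## I. Introduction

We work in the data release model of Sreekumar and Gündüz [1]. An agent holds a random variable (r.v.) $X$, which is correlated with a useful r.v. $Y$ and a private r.v. $S$. All three have finite alphabets, and we call their joint distribution $\mathbf p=\mathbf p_{SXY}$ a *source*. The best utility at rate $R$ and leakage $\Omega$ is

$$J(\mathbf p,R,\Omega):=\sup\{I(Y;U):\ I(X;U)\le R,\ I(S;U)\le\Omega,\ (S,Y)-X-U\}.$$

For an input distribution $\mathbf q_X$, let $\mathbf q_Y$ and $\mathbf q_S$ be the outputs of the channels $\mathbf p_{Y|X}$ and $\mathbf p_{S|X}$. Let $\Lambda(\mathbf p)$ be the least constant such that

$$D(\mathbf q_Y\|\mathbf p_Y)\le\Lambda(\mathbf p)\,D(\mathbf q_S\|\mathbf p_S)\quad\text{for all }\mathbf q_X. \tag{1}$$

Averaging (1) over the posteriors of $X$ gives $J(\mathbf p,R,\Omega)\le\Lambda(\mathbf p)\Omega$. By [1, Theorem 4], $J(\mathbf p,R,\Omega)/\Omega\to\Lambda(\mathbf p)$ as $\Omega\to0$, provided that $R$, $I(X;Y)$ and $I(X;S)$ are positive. Extra rate therefore does not improve the utility per unit leakage. We ask how much extra *data* improves it: how does $\Lambda(\mathbf p^{\otimes n})$ grow with the number $n$ of records?

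One direction is known for the *privacy funnel* [2], which is the case $Y=X$. There, $1/\Lambda$ is the privacy-utility coefficient $\nu^*$ of Calmon et al. [3], [4]. They showed that $\nu^*(\mathbf p^{\otimes n})\le\delta^n$, where $\delta$ is the smallest principal inertia component. Liu, Cuff and Verdú [5] obtained exponential decay of the same divergence ratio from the soft covering lemma. Slopes for a single record are studied in [6], [7]. Later work on the model of [1] treats local approximations [8] and algorithms under perfect privacy [9]. We are not aware of an earlier determination of the growth rate, even for $Y=X$.

Our answer involves the coefficients

$$\lambda(\mathbf p):=\max\Big\{1,\ \sup_{\mathbf q_X:\,\mathbf q_Y\ne\mathbf p_Y}\frac{\chi^2(\mathbf q_Y\|\mathbf p_Y)}{\chi^2(\mathbf q_S\|\mathbf p_S)}\Big\},$$

$$c_r(\mathbf p):=\max_{\mathbf q_X}\ e^{(r-1)\left[D_r(\mathbf q_Y\|\mathbf p_Y)-D_r(\mathbf q_S\|\mathbf p_S)\right]},$$

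where $D_r$ is the Rényi divergence of order $r$. Put

$$c(\mathbf p):=\max_{1\le r\le2}c_r(\mathbf p),\qquad \Gamma(\mathbf p):=\max\{\lambda(\mathbf p),c(\mathbf p)\}. \tag{2}$$

We prove in Theorem 4 that, whenever $0<\Lambda(\mathbf p)<\infty$,

$$\lim_{n\to\infty}\Lambda(\mathbf p^{\otimes n})^{1/n}=\Gamma(\mathbf p).$$

The two terms in (2) correspond to two kinds of mechanism. One reports on a noisy parity of the records. The other raises a rare flag whose posterior is a product distribution diluted with the prior. The main content of the theorem is the converse: no code, and no combination of these two ideas, has a larger exponent.

Theorem 6 extends the formula to records with different distributions, under uniform bounds on their parameters. Theorem 7 shows that $\nu^*(\mathbf p^{\otimes n})\ge\frac14\min_x\mathbf p_X(x)^2\,\delta^n$ for every $n$, which matches the bound of [3], [4] up to a constant.

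### A. Notations

Logarithms are natural. All marginals have full support, and $|\mathcal X|\ge2$. Expectations are taken under the source distribution. For $Z\in\{S,Y\}$ and $f:\mathcal X\to\mathbb R$, let

$$T_Zf:=\mathbb E[f(X)\mid Z].$$

A *density* is a function $f\ge0$ with $\mathbb Ef=1$. If $f=\mathbf q_X/\mathbf p_X$, then $T_Zf=\mathbf q_Z/\mathbf p_Z$, and

$$D(\mathbf q_Z\|\mathbf p_Z)=\mathbb E\,\eta(T_Zf)=:D_Z(f),\qquad \eta(t):=t\log t-t+1.$$

We will use that $\eta(t)\le(t-1)^2$ for $t\ge0$. Since $\eta''(t)=1/t$, we also have $(t-1)^2\le2M\eta(t)$ on $[0,M]$ for $M\ge1$.

Separating the mean of $g$, and normalizing $f$, shows that $\lambda$ and $c_r$ are the least constants such that

$$\mathbb E(T_Yg)^2\le\lambda\,\mathbb E(T_Sg)^2\ \ \text{for all real }g,\qquad \mathbb E(T_Yf)^r\le c_r\,\mathbb E(T_Sf)^r\ \ \text{for all }f\ge0. \tag{3}$$

Thus $\lambda$ is the largest generalized eigenvalue of two quadratic forms. Also, $c_r\ge c_1=1$ and $c_2\le\lambda$.

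Writing $\mathcal N$ for the null space, $\lambda$ is finite exactly when

$$\mathcal N(\mathbf p_{S|X})\subseteq\mathcal N(\mathbf p_{Y|X}). \tag{4}$$

If (4) fails, some perturbation of $\mathbf p_X$ changes $\mathbf p_Y$ but not $\mathbf p_S$, and $\Lambda(\mathbf p^{\otimes n})=\infty$ for all $n$. We therefore assume (4) in Sections II and III.

## II. Multiplicative Lower Bounds

We begin with a standard argument that exchanges one coordinate at a time. Its hypothesis is needed for all nonnegative functions, and not only for densities.

**Proposition 1.** *Let $\Phi:[0,\infty)\to[0,\infty)$. Suppose that*

$$\mathbb E\,\Phi(T_Yf)\le\gamma\,\mathbb E\,\Phi(T_Sf)\quad\text{for all }f\ge0 \tag{5}$$

*holds for $\mathbf p$ with constant $\gamma$ and for $\mathbf p'$ with constant $\gamma'$. Then it holds for $\mathbf p\otimes\mathbf p'$ with constant $\gamma\gamma'$. Moreover,*

$$\lambda(\mathbf p\otimes\mathbf p')=\lambda(\mathbf p)\lambda(\mathbf p'),\qquad c_r(\mathbf p\otimes\mathbf p')=c_r(\mathbf p)c_r(\mathbf p'). \tag{6}$$

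*Proof:* Let $F\ge0$ be a function of $(x,x')$. For each $y'$, apply (5) for $\mathbf p$ to $x\mapsto\mathbb E[F(x,X')\mid Y'=y']$. Then, for each $s$, apply (5) for $\mathbf p'$ to $x'\mapsto\mathbb E[F(X,x')\mid S=s]$. Averaging gives

$$\mathbb E\,\Phi\big((T_Y\otimes T_{Y'})F\big)\le\gamma\,\mathbb E\,\Phi\big((T_S\otimes T_{Y'})F\big)\le\gamma\gamma'\,\mathbb E\,\Phi\big((T_S\otimes T_{S'})F\big).$$

Taking $\Phi(t)=t^r$ gives "$\le$" for $c_r$ in (6). The same argument with real $F$ and $\Phi(t)=t^2$ gives "$\le$" for $\lambda$. Product functions in (3) give "$\ge$". ∎

Next, we compare these coefficients with $\Lambda$. The proof uses an integral representation of the kind used to compare contraction coefficients in [10]–[12].

**Proposition 2.** *We have $\Gamma(\mathbf p)\le\max\{1,\Lambda(\mathbf p)\}$. Also, $\Gamma(\mathbf p)>1$ if and only if $\Lambda(\mathbf p)>1$.*

*Proof:* If $\mathbb Eg=0$, apply (1) to the density $1+\tau g$, divide by $\tau^2$, and let $\tau\to0$. This gives $\mathbb E(T_Yg)^2\le\Lambda\,\mathbb E(T_Sg)^2$, so $\lambda\le\max\{1,\Lambda\}$.

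For $1<r<2$ and $0<\tau<1$, define the positive weight

$$w_r(\tau):=r(r-1)\frac{\sin(\pi(r-1))}{\pi}\,\tau^{-r-1}(1-\tau)^{r-2}.$$

The substitution $a=(1-\tau)/\tau$ yields, for $t>0$,

$$\int_0^1\frac{\tau^2w_r(\tau)}{1-\tau+\tau t}\,d\tau=r(r-1)\frac{\sin(\pi(r-1))}{\pi}\int_0^\infty\frac{a^{r-2}}{t+a}\,da=r(r-1)t^{r-2}.$$

Integrating twice from $t=1$, we obtain

$$\int_0^1\eta(1-\tau+\tau t)\,w_r(\tau)\,d\tau=t^r-1-r(t-1).$$

Hence, for every density $f$ and $Z\in\{S,Y\}$,

$$\int_0^1D_Z(1-\tau+\tau f)\,w_r(\tau)\,d\tau=\mathbb E(T_Zf)^r-1. \tag{7}$$

Applying (1) under the integral gives $\mathbb E(T_Yf)^r-1\le\Lambda\,[\mathbb E(T_Sf)^r-1]$. Thus $c_r\le\max\{1,\Lambda\}$, and the first claim follows.

It remains to show that $\Lambda>1$ implies $\Gamma>1$. Choose a density with $D_Y(f)>D_S(f)$. The ratio $\mathbb E(T_Yf)^r/\mathbb E(T_Sf)^r$ equals $1$ at $r=1$, and has derivative $D_Y(f)-D_S(f)>0$ there. So $c>1$. ∎

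The diluted density in (7) can be viewed as the contribution of one codeword to a soft covering code. Rényi orders between one and two appear for a similar reason in Hayashi's secrecy exponents [13].

## III. Growth of the Utility per Unit Leakage

Using Proposition 1 with $\Phi=\eta$ costs at least a factor $\Lambda$ per record, which can exceed $\Gamma$. We instead replace $\eta$ by a comparable function whose one-record constant is close to $\Gamma$. The cost of the comparison is then paid only once. This is the principle behind adapted norms for the joint spectral radius [14].

The two inequalities in (3) dictate the shape of the function. Near $t=1$, perturbations can have either sign, so we keep it exactly quadratic. For large $t$, subtracting $1$ is negligible, and the inequalities for nonnegative functions apply. There we lower the local exponent slowly from two towards one.

For $K\ge1$, let $\varphi(\ell)=0$ for $-\infty\le\ell\le K$, and extend $\varphi$ continuously by

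$$\varphi'(\ell)=\min\{\ell/K-1,\ 1-1/\ell\},\qquad \ell\ge K.$$

Then $0\le\varphi'\le1$, and $\varphi'$ is $(1/K)$-Lipschitz on $\mathbb R$. Define

$$\Phi_K(t):=(t-1)^2e^{-\varphi(\log t)},\qquad t\ge0.$$

**Proposition 3.** *(i) $\eta\le\Phi_K\le e^{2K}\eta$ on $[0,\infty)$.*

*(ii) If $\min_x\mathbf p_X(x)\ge e^{-b}$ and $K\ge10b$, then (5) holds for $\Phi_K$ with*

$$\gamma=\max\{\lambda(\mathbf p),\ c(\mathbf p)\,e^{4b^2/K}\}.$$

*Proof:* For (i), let $\varphi_0(\ell)=\ell-1-\log\ell$ for $\ell\ge1$, and $\varphi_0(\ell)=0$ otherwise. Put $\Phi_0(t)=(t-1)^2e^{-\varphi_0(\log t)}$. We claim that $\eta\le\Phi_0\le2e\,\eta$. On $[0,e]$, this holds because $\Phi_0(t)=(t-1)^2$. For $t\ge e$, it follows from

$$\Phi_0(t)=\frac{e(t-1)^2\log t}{t},\qquad \tfrac12(t-1)\log t\le\eta(t)\le(t-1)\log t.$$

Now $0\le\varphi'\le\varphi_0'$, and $\varphi'=\varphi_0'$ outside $[1,2K]$. Hence

$$0\le\varphi_0-\varphi\le\varphi_0(2K)\le2K-\log(2e),$$

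which proves (i).

For (ii), let $f\ge0$. If $\max f\le e^K$, then $\Phi_K(t)=(t-1)^2$ at every value of $T_Yf$ and $T_Sf$. The first inequality in (3), with $g=f-1$, proves the claim.

Suppose now that $\max f>e^K$. Put

$$B=e^b,\qquad m=\mathbb Ef,\qquad \ell=\log m,\qquad r=2-\varphi'(\ell)\in[1,2].$$

Then $f_0=f/m$ is a density bounded by $B$, and $m\ge e^{K-b}$. Since $b\ge\log2$ and $K\ge10b$,

$$2B/m\le2e^{-4K/5}\le0.06/K.$$

Define $H(u):=\Phi_K(mu)/(m^2e^{-\varphi(\ell)})$, and let $\theta=e^{b^2/(2K)}$ and $\epsilon=1/(3K)$. We will show that

$$\theta^{-1}(u^r-\epsilon)\le H(u)\le\theta\,(u^r+\epsilon),\qquad 0\le u\le B. \tag{8}$$

For $u>0$, let $\bar r$ be the average of $2-\varphi'$ between $\ell$ and $\ell+\log u$. Then

$$H(u)=\Big(1-\frac1{mu}\Big)^2u^{\bar r},\qquad \bar r\in[1,2],\qquad|\bar r-r|\le\frac{|\log u|}{2K}.$$

There are three ranges to consider.

1) If $1\le u\le B$, then $\theta^{-1}\le u^{\bar r-r}\le\theta$. Hence $\theta^{-1}(u^r-2B/m)\le H(u)\le\theta u^r$.

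2) If $1/m\le u\le1$, then $|H(u)-u^{\bar r}|\le2/m$. The mean value theorem gives $|u^{\bar r}-u^r|\le u\log^2u/(2K)\le2e^{-2}/K$. Hence $|H(u)-u^r|\le\epsilon$.

3) If $0\le u<1/m$, then $H(u)=(u-1/m)^2e^{\varphi(\ell)}\le1/m$, because $\varphi(\ell)\le\ell$. Also $u^r\le1/m$. Again $|H(u)-u^r|\le\epsilon$.

As $H\ge0$ and $\theta\ge1$, these estimates imply (8).

By Jensen's inequality, $a:=\mathbb E(T_Sf_0)^r\ge1$. Using (8) and the second inequality in (3), we conclude that

$$\frac{\mathbb E\,\Phi_K(T_Yf)}{\mathbb E\,\Phi_K(T_Sf)}\le\theta^2\,\frac{ca+\epsilon}{a-\epsilon}\le c\,\theta^2\,\frac{1+\epsilon}{1-\epsilon}\le c\,e^{(b^2+1)/K}\le c\,e^{4b^2/K}.\qquad∎$$

Propositions 1 and 3 together give the following bound. If the $X$-probabilities of each of the sources $\mathbf p_1,\dots,\mathbf p_k$ are at least $e^{-b}$, and $K\ge10b$, then

$$\Lambda(\mathbf p_1\otimes\cdots\otimes\mathbf p_k)\le e^{2K}\prod_{i=1}^k\max\{\lambda(\mathbf p_i),\ c(\mathbf p_i)e^{4b^2/K}\}. \tag{9}$$

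We can now prove the main result. Part (i) is a form of the classical tensorization of the less noisy order (see [15], [11]), and is included to complete the picture.

**Theorem 4.** *Let $\mathbf p$ be a finite-alphabet source satisfying (4), and let $\mu=\min_x\mathbf p_X(x)$.*

*(i) If $\Lambda(\mathbf p)\le1$, then $\Gamma=1$ and $\Lambda(\mathbf p^{\otimes n})=\Lambda(\mathbf p)$ for every $n$.*

*(ii) If $\Lambda(\mathbf p)>1$, then $1<\Gamma<\infty$ and, for every $n$,*

$$\Gamma^n\le\Lambda(\mathbf p^{\otimes n})\le\mu^{-21\sqrt n}\,\Gamma^n. \tag{10}$$

*(iii) If $\lambda>c$, there is a constant $C=C(\mathbf p)$ such that $\lambda^n\le\Lambda(\mathbf p^{\otimes n})\le C\lambda^n$ for every $n$.*

*Proof:* For (i), suppose that $L:=\max\{\Lambda(\mathbf p),\Lambda(\mathbf p')\}\le1$. Give $(X,X')$ an arbitrary distribution, and pass the two components through their channels independently. Write $D(\cdot)$ and $D(\cdot\,|\,\cdot)$ for the divergence and conditional divergence of the indicated outputs from their law under $\mathbf p\otimes\mathbf p'$. We use the chain rule, (1) for conditional input laws, and the convexity bound $D(Y)\le D(Y|S')$:

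$$\begin{aligned}D(Y,Y')&\le D(Y)+L\,D(S'|Y)\\&=(1-L)D(Y)+L\,[D(S')+D(Y|S')]\\&\le L\,D(S')+D(Y|S')\ \le\ L\,D(S,S').\end{aligned}$$

By induction, $\Lambda(\mathbf p^{\otimes n})\le\Lambda(\mathbf p)$. Perturbing only one record gives the reverse inequality. Proposition 2 gives $\Gamma=1$.

For (ii) and (iii), note that $\Gamma(\mathbf p^{\otimes n})=\Gamma^n$ by (6). Proposition 2, applied to $\mathbf p$ and to $\mathbf p^{\otimes n}$, gives $\Gamma>1$ and the lower bounds.

For the upper bounds, use (9) with $b=\log(1/\mu)$. The choice $K=10b\sqrt n$ gives $2K+4nb^2/K\le21b\sqrt n$, which proves (10). If $\lambda>c$, choose $K=\max\{10b,\ 4b^2/\log(\lambda/c)\}$ instead. Every factor in the product in (9) then equals $\lambda$, so $C=e^{2K}$ works. ∎

We do not know whether the order $\sqrt n$ in (10) is necessary when $c\ge\lambda$.

The slope $\Lambda$ describes the limit $\Omega\to0$. The next result shows that exponentially small leakage already suffices, with a rate budget that does not grow with $n$.

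**Proposition 5.** *Let $\mathbf p$ be as in Theorem 4(ii), and let $R>0$. There is $A<\infty$ such that, for all large $n$ and all $0<\Omega\le e^{-An}$,*

$$\tfrac18\,\Gamma^n\Omega\le J(\mathbf p^{\otimes n},R,\Omega)\le\mu^{-21\sqrt n}\,\Gamma^n\Omega.$$

*The lower bound is achieved with a binary $U$.*

*Proof:* The upper bound follows from (10). For the lower bound, let $B=1/\mu$, so that every density on $\mathcal X^n$ is at most $B^n$. We first find a density $F$ on $\mathcal X^n$ with

$$D_Y(F)\ge\tfrac14\Gamma^nD_S(F),\qquad D_Y(F)\ge e^{-O(n)}. \tag{11}$$

If $\Gamma=\lambda$, take a zero-mean $g$ that attains equality in (3), with $|g|\le1$ and $T_Sg\ne0$. Let $F=1+g^{\otimes n}$. Then (11) follows from $\frac14(t-1)^2\le\eta(t)\le(t-1)^2$ on $[0,2]$.

Otherwise, $\Gamma=c_r$ for some $r\in(1,2)$. Let $f$ be an optimal density, and put $a=\mathbb E(T_Yf)^r>1$ and $F_\tau=1-\tau+\tau f^{\otimes n}$. By (7),

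$$\int D_Y(F_\tau)\,w_r\,d\tau=a^n-1,\qquad\int D_S(F_\tau)\,w_r\,d\tau\le\Gamma^{-n}(a^n-1).$$

Let $G$ be the set of $\tau$ for which $F_\tau$ satisfies the first inequality in (11), and let $\sigma=\sup_{\tau\in G}D_Y(F_\tau)$. Since $D_Y(F_\tau)\le\tau^2B^n$, taking $s=(2-r)/4$ gives

$$\tfrac34(a^n-1)\le\int_GD_Y(F_\tau)\,w_r\,d\tau\le\sigma^sB^n\int_0^1\tau^{2-2s}w_r\,d\tau.$$

The last integral is finite. Hence $\sigma\ge e^{-O(n)}$, and some $F_\tau$ satisfies (11).

Now release $U=1$ with probability $\zeta F(X^n)$, and $U=0$ otherwise, where

$$\zeta=\frac{\Gamma^n\Omega}{8D_Y(F)}.$$

If $A$ is large enough, then $\zeta\le B^{-n}/4$. The two posterior densities are $F$ and $1-\frac{\zeta}{1-\zeta}(F-1)$. Therefore $I(Y^n;U)\ge\zeta D_Y(F)=\Gamma^n\Omega/8$. Since $\mathbb E(T_S^{\otimes n}F-1)^2\le2B^nD_S(F)$, we also have

$$I(S^n;U)\le\zeta D_S(F)+\frac{\zeta^2}{1-\zeta}\,2B^nD_S(F)\le2\zeta D_S(F)\le\Omega.$$

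Finally, $I(X^n;U)\le H(U)\le R$ for large $n$. ∎

The following example shows that neither term in (2) can be dropped.

**Example 1.** Let $X$ be uniform on $\{\pm1\}$. Let $Y$ equal $X$ with probability $\alpha>0$, and be erased otherwise. Let $S$ be the output of a binary symmetric channel with $\mathbb E[SX]=\rho\in(0,1)$. The densities are $f(x)=1+ux$ with $|u|\le1$, and $\lambda=\max\{1,\alpha/\rho^2\}$.

Put $\psi_r(u)=\frac12[(1+u)^r+(1-u)^r]$. For $\gamma\ge1$,

$$\mathbb E(T_Yf)^r-\gamma\,\mathbb E(T_Sf)^r=1-\gamma+\sum_{k\ge1}\binom r{2k}(\alpha-\gamma\rho^{2k})u^{2k}.$$

For $r\in[1,2]$, the coefficients of this series are nonpositive up to some index and nonnegative after it. So the series is nonpositive on $[-1,1]$ whenever it is nonpositive at $u=1$. The same argument applies to the series for relative entropy. Hence

$$c_r=\max\Big\{1,\frac{1-\alpha+\alpha2^{r-1}}{\psi_r(\rho)}\Big\},\qquad\Lambda=\frac{\alpha}{1-h_2\big(\frac{1-\rho}2\big)},$$

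where $h_2$ is the binary entropy in bits. For $\rho=0.8$, the rounded values are as follows.

| $\alpha$ | $\Lambda$ | $\lambda$ | $c$ | Growth of $\Lambda(\mathbf p^{\otimes n})$ |
|---|---|---|---|---|
| 0.5 | 0.942 | 1 | 1 | none |
| 0.64 | 1.205 | 1 | 1.011 | $c^ne^{O(\sqrt n)}$ |
| 1 | 1.883 | 1.563 | 1.220 | $\Theta(\lambda^n)$ |

In the second row, the optimal order is $r\approx1.36$. There, by (6), the $\chi^2$-divergence of $Y^n$ never exceeds that of $S^n$ for any input. Yet the utility per unit leakage grows exponentially.

We now allow the records to have different distributions.

**Theorem 6.** *Let $\mathbf P=\mathbf p_1\otimes\cdots\otimes\mathbf p_n$, where each $\mathbf p_i$ has $X$-probabilities at least $\mu$ and satisfies $\lambda(\mathbf p_i)\le1/\mu$. Let $d=\lceil n^{1/4}\rceil$. Then*

$$\Gamma(\mathbf P)\le\max\{1,\Lambda(\mathbf P)\}\le\mu^{-26d^3}\,\Gamma(\mathbf P),$$

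*where*

$$\Gamma(\mathbf P)=\max\Big\{\prod_i\lambda(\mathbf p_i),\ \max_{1\le r\le2}\prod_ic_r(\mathbf p_i)\Big\}.$$

*Proof:* The formula and the lower bound follow from (6) and Proposition 2. For the upper bound, we group the records into blocks with nearly proportional coefficients.

Let $b=\log(1/\mu)$. For a density $f$ of one record, the derivative of $r\mapsto\log\mathbb E(T_Zf)^r$ lies in $[0,b]$ on $[1,2]$. So $\log c_r(\mathbf p_i)$ is $b$-Lipschitz in $r$, with values in $[0,b]$. Consider the vectors

$$\mathbf v_i=\big(\log\lambda(\mathbf p_i),\ \log c_{1+1/d}(\mathbf p_i),\ \log c_{1+2/d}(\mathbf p_i),\dots,\log c_2(\mathbf p_i)\big)\in[0,b]^{d+1},$$

and let $\bar{\mathbf v}$ be their mean. Every coordinate of $n\bar{\mathbf v}$ is at most $\log\Gamma(\mathbf P)$.

The Steinitz lemma [16] states that, in any $D$-dimensional normed space, vectors of norm at most one with zero sum can be ordered so that all partial sums have norm at most $D$. We may thus order the records so that all partial sums of $\mathbf v_i-\bar{\mathbf v}$ have sup-norm at most $(d+1)b$.

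Cut this list into at most $d^2$ consecutive blocks of at most $d^2$ records each. The product $\mathbf Q$ of a block of $k$ records satisfies

$$\log\Gamma(\mathbf Q)\le\frac kn\log\Gamma(\mathbf P)+2(d+1)b+\frac{kb}d\le\frac kn\log\Gamma(\mathbf P)+5db.$$

Apply (9) to the blocks, with $d^2b$ in place of $b$ and $K=10d^3b$. This gives

$$\log\Lambda(\mathbf P)\le\log\Gamma(\mathbf P)+20d^3b+d^2(5db+0.4db).\qquad∎$$

All records must therefore use the same term of (2), and the same order $r$. In particular, growth exponents do not add. Let $\mathbf p$ and $\mathbf p'$ be the sources in the second and third rows of Example 1. Then $\lambda(\mathbf p)=1$ and $c(\mathbf p)c(\mathbf p')<\lambda(\mathbf p')$. Hence $\Gamma(\mathbf p\otimes\mathbf p')=\Gamma(\mathbf p')$, although $\Gamma(\mathbf p)>1$.

## IV. Privacy Funnel

When $Y=X$, the exponent of the auxiliary function need not be lowered slowly, and the loss becomes an explicit constant. Let

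$$\nu^*(\mathbf p_{SX}):=\inf_{\substack{S-X-U\\ I(X;U)>0}}\frac{I(S;U)}{I(X;U)},\qquad\delta(\mathbf p_{SX}):=\min_{g\ne0}\frac{\mathbb E(T_Sg)^2}{\mathbb Eg^2}.$$

These are $1/\Lambda$ and $1/\lambda$ for $Y=X$. The upper bound below is the spectral bound of [3], [4]. The lower bound is a reverse counterpart of the inequality of Makur and Zheng [12], which bounds the relative entropy contraction coefficient by the $\chi^2$ coefficient divided by $\min_x\mathbf p_X(x)$.

**Theorem 7.** *Let $(S_i,X_i)$, $1\le i\le n$, be independent finite-alphabet pairs, not necessarily identically distributed. Suppose that $\mathbf p_{X_i}(x)\ge\mu$ for all $i$ and $x$, and put $\delta_i=\delta(\mathbf p_{S_iX_i})$. Then*

$$\frac{\mu^2}4\prod_{i=1}^n\delta_i\ \le\ \nu^*(\mathbf p_{S^nX^n})\ \le\ \prod_{i=1}^n\delta_i.$$

*Proof:* If some $\delta_i=0$, then (4) fails for that record, and $\nu^*=0$. Assume that all $\delta_i>0$. The upper bound follows from (6) and Proposition 2, since $\Lambda\ge1$ by data processing.

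For the lower bound, let $M=2/\mu^2$ and define

$$\Psi(t):=\begin{cases}t^2,&0\le t\le M,\\ Mt\,(1+\log(t/M)),&t>M,\end{cases}\qquad\Phi(t):=\Psi(t)-2t+1.$$

The function $\Phi$ is continuously differentiable and equals $(t-1)^2$ on $[0,M]$. For $t>M$, we have $\Phi''(t)=M/t$. Comparison with $\eta''(t)=1/t$ gives $\eta\le\Phi\le2M\eta$. By Proposition 1, it suffices to prove for one record that

$$\mathbb E\,\Phi(T_Sf)\ge\delta\,\mathbb E\,\Phi(f)\quad\text{for all }f\ge0. \tag{12}$$

If $\max f\le M$, this is the definition of $\delta$ applied to $f-1$. Suppose that $\max f>M$. As $\Psi(t)/t$ is nondecreasing, $\Psi$ is superadditive. As $\Psi(t)/t^2$ is nonincreasing, $\Psi(at)\ge a^2\Psi(t)$ for $0\le a\le1$. Hence

$$\mathbb E\,\Psi(T_Sf)\ge\sum_x\Psi(f(x))\,\mathbb E\big[\mathbf p_{X|S}(x|S)^2\big].$$

Applying the definition of $\delta$ to the centered indicator of $x$ gives

$$\mathbb E\big[\mathbf p_{X|S}(x|S)^2\big]\ge\delta\,\mathbf p_X(x)+(1-\delta)\,\mathbf p_X(x)^2.$$

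Since $\mu^2\Psi(\max f)\ge2\max f$, it follows that

$$\mathbb E\,\Psi(T_Sf)-\delta\,\mathbb E\,\Psi(f)\ge(1-\delta)\mu^2\Psi(\max f)\ge(1-\delta)(2\,\mathbb Ef-1).$$

This is (12), because $\mathbb E\,T_Sf=\mathbb Ef$. ∎

Our last example shows that some power of $\mu$ must appear in Theorem 7, already for one record.

**Example 2.** Let $\mathcal X=\mathcal S=\{0,1,2\}$ and $\mathbf p_X=\big(\frac{1-\beta^2}2,\frac{1-\beta^2}2,\beta^2\big)$, where $\beta\to0$. Let $S=X$ with probability $\beta$, and $S=\max\{X-1,0\}$ otherwise. Then $\mu=\beta^2$, $\mathbf p_S(1)\sim\beta/2$ and $\mathbf p_S(2)=\beta^3$.

Solving $h=T_Sg$ for $g$ gives

$$g(2)=h(2),\qquad g(1)=O(|h(1)|+\beta|h(2)|),\qquad g(0)=O(|h(0)|+|g(1)|).$$

Thus $\mathbb Eg^2=O(\mathbb Eh^2/\beta)$, and $\delta$ is at least a constant multiple of $\beta$.

On the other hand, take $\mathbf q_X=(1-m,0,m)$ with $m=\mathbf p_S(1)/(1-\beta)$. Then $\mathbf q_S(1)=\mathbf p_S(1)$ and $\mathbf q_S(0)<\mathbf p_S(0)$, so

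$$D(\mathbf q_S\|\mathbf p_S)\le m\beta\log(m/\beta^2)=O(\beta^2\log(1/\beta)),$$

while $D(\mathbf q_X\|\mathbf p_X)\to\log2$. Therefore $\nu^*/\delta=O(\sqrt\mu\log(1/\mu))$. A single record can thus beat the spectral bound by an arbitrarily large factor. By Theorem 7, the factor gained from $n$ copies of this record stays below $4/\mu^2$ for every $n$.
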